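\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\mx}[1]{\lVert #1\rVert_\infty}
\newcommand{\lo}{\underline{\nu}}
\newcommand{\hi}{\overline{\nu}}

\begin{document}
\title{Graph-Independent Local Settling of $k$-hop Sliding-Mode Observers:
An Exact Gain Threshold in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-time $k$-hop state observer of Zaccherini, Liu and
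Dimarogonas and ask when its settling time, for small initial errors, is at
most a graph-independent multiple of the largest initial error. The input
estimation errors are arbitrary signals with entries bounded by $d$. On a
fixed graph, every switching gain $\theta>d$ gives local finite-time
convergence. For planar agents with weighting matrix $G$, we prove that a
graph-independent bound holds if and only if $\theta>\kappa^*(G)d$. The
number $\kappa^*(G)$ is explicit, and equals the condition number of $G$
when the diagonal entries of $G$ agree. For $d<\theta<\kappa^*(G)d$, small
errors can be amplified by a factor exponential in $k$ on trees of degree at
most four. In higher dimension we give a sufficient condition, a $4\times4$
matrix for which this amplification occurs at every fixed $\theta>d>0$, and
a $6\times6$ matrix for which no graph-independent bound exists even with
exact inputs.
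\end{abstract}

\section{Introduction}

Cooperative tasks often require an agent to know the states of agents with
which it cannot communicate. A $k$-hop distributed observer supplies these
states from exchanges between neighbors \cite{GM,ZLD}. Such observers are
meant for large networks, so it matters whether their gains and transients
can be bounded without knowing the network.

The state observer of \cite{ZLD}, which builds on \cite{GM}, applies a sign
function to the local disagreement after multiplying it by a positive
definite matrix $G$. Theorem~1 of \cite{ZLD} gives finite-time convergence
when the switching gain satisfies
\begin{equation}\label{eq:source}
\theta>\kappa(M)\,\kappa(G)\,d_{\tu}.
\end{equation}
Here $\kappa$ is the condition number, $M$ is a grounded Laplacian of the
$k$-hop neighborhood, and $d_{\tu}$ bounds the Euclidean norm of the stacked
input estimation errors. The bound on the settling time also depends on $M$.

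Convergence alone needs neither factor in \eqref{eq:source}. A classical
Lyapunov argument only requires $\theta$ to exceed the entrywise bound $d$
on the disturbance \cite{Utkin,LLRX}, but its time estimate depends on the
graph. For estimators that treat each component separately, \cite{CRM}
bounds the settling time in terms of the largest initial error,
independently of the graph. Multi-dimensional signum protocols are studied
in \cite{Wei}. The recent framework for higher-order sliding modes in
\cite{Aldana} and the prescribed performance $k$-hop observer in \cite{ZLD2}
are both tuned with spectral information on the graph. Loss of performance
with network size is known for vehicle strings \cite{SH} and for high-order
linear consensus \cite{TBS}. To our knowledge, no earlier work decides
whether the graph-independent bound of \cite{CRM} survives when $G$ couples
the components.

This paper shows that it may fail, and that in the plane the factor
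$\kappa(G)$ in \eqref{eq:source} is the worst-case price of restoring it.
Call a design \emph{scalable} if, for small initial errors and all input
errors with entries bounded by $d$, the settling time is at most a
graph-independent multiple of the largest initial error. For agents of
dimension $N$ we prove the following.
\begin{enumerate}
\item For $N=2$ the design is scalable if and only if $\theta>\kappa^*(G)d$,
where
\begin{equation}\label{eq:kstar}
\kappa^*(G)=\frac{g+|G_{12}|}{g-|G_{12}|},\quad g=\max\{G_{11},G_{22}\}.
\end{equation}
We have $\kappa^*(G)\le\kappa(G)$, with equality if $G_{11}=G_{22}$. For
$d<\theta<\kappa^*(G)d$, small errors can grow by a factor exponential in
$k$ on trees of degree at most four.
\item For any $N$ and $d>0$, all gains $\theta>d$ are scalable if and only
if $G$ is diagonal.
\item For one matrix with $N=4$, the exponential growth occurs for all
$\theta>d>0$. For one matrix with $N=6$, no gain is scalable even when
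$d=0$. For general $G$, the graph therefore cannot be removed from both the
gain and the settling time.
\end{enumerate}

Section~\ref{sec:pre} states the problem, and Section~\ref{sec:upper} gives
a sufficient condition. Section~\ref{sec:tree} constructs the error
trajectories behind the lower bounds. Section~\ref{sec:thr} derives the
threshold, Section~\ref{sec:ex} presents the two higher-dimensional
examples, and Section~\ref{sec:end} concludes.

\section{Preliminaries and Problem Setting}\label{sec:pre}

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\mx{\cdot}$
for the maximum norm and its induced matrix norm, and
$\|x\|_B^2=x^\top Bx$. In a stacked vector $y$, the block of agent $l$ is
$y_l\in\R^N$, its $a$-th entry is $y_l^a$, and $y^a$ collects these entries
over all agents. The map $\Sign$ acts entrywise, with $\Sign(0)=[-1,1]$.
Numbers said to have the same sign are nonzero. We set
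$[\tau]_c=\min\{\max\{\tau,0\},c\}$. Statements on derivatives hold almost
everywhere.

\subsection{Multi-agent System and Communication Graph}
The agents obey $\dot x_i=f(x_i)+Ax_i+u_i$ in $\R^N$, where $f$ has
Lipschitz constant $l_f$. They communicate over a finite connected
undirected graph of maximum degree $\Delta$. Fix an agent $i$ and $k\ge2$.
The state $x_i$ is estimated by the $\eta\ge1$ agents whose distance from
$i$ lies between $2$ and $k$. We call the graph together with $i$ and $k$ a
\emph{network}. Its grounded Laplacian, denoted $M_i^{\mathrm{kc}}$ in
\cite{ZLD}, is
\begin{equation}\label{eq:M}
(My)_l=\textstyle\sum_j(y_l-y_j).
\end{equation}
The sum is over the neighbors $j$ of $l$ within distance $k$ of $i$, and
$y_j=0$ for the neighbors of $i$.

\subsection{Observer Error Dynamics}
Let $\tx$ and $\tu$ stack the errors in the estimates of $x_i$ and $u_i$.
The design parameters are $G=G^\top\succ0$, $\theta>0$ and $\omega\ge0$.
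With $Q=M\otimes G$, the error dynamics of \cite[Sec.~III]{ZLD} are, in the
sense of Filippov \cite{Fil},
\begin{equation}\label{eq:err}
\dot{\tx}\in F(t,\tx)-\theta\Sign(Q\tx)+\tu,
\end{equation}
where $F_l=f(x_i)-f(x_i-\tx_l)+A\tx_l-\omega(Q\tx)_l$. We call $Q\tx$ the
\emph{disagreement}. The only estimate of $F$ that we use is
\begin{equation}\label{eq:ell}
\begin{gathered}
\mx{F(t,\tx)}\le\ell\mx{\tx},\\
\ell=\sqrt N\,l_f+\mx{A}+2\omega\Delta\mx{G}.
\end{gathered}
\end{equation}

\begin{assumption}\label{as:d}
The signal $\tu$ is measurable, and $\mx{\tu(t)}\le d<\theta$.
\end{assumption}

As in \cite[Thm.~1]{ZLD}, $\tu$ is otherwise arbitrary. We bound it
entrywise so that the error allowed to one agent does not depend on the
number of agents. If $\theta\le d$, the input error can cancel the sign
term. A \emph{solution} will mean a solution of \eqref{eq:err} for some
$\tu$ satisfying Assumption~\ref{as:d}.

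The gain $\omega$ may be assigned to each network by any rule, including
that of \cite[Lemma~3]{ZLD}. The condition $GA+A^\top G\prec2G^2$ of that
lemma holds for large multiples of any $G$, and our conditions on $G$ are
invariant under scaling.

\begin{definition}\label{def:scal}
The design $(G,\theta,d)$ is \emph{scalable} if there is a constant $T$ such
that, for every network, there is $r>0$ for which all solutions with
$\mx{\tx(0)}\le r$ vanish for $t\ge T\mx{\tx(0)}$.
\end{definition}

\begin{definition}\label{def:peak}
The design has \emph{exponential peaking} if there are $c,\mu,k_0>0$,
depending only on $(G,\theta,d)$, such that for each $k\ge k_0$ there is a
tree network of degree at most four with the following property. For every
$r>0$ with $\ell r\le c$, some solution satisfies
\[
\mx{\tx(0)}\le e^{-\mu k}r,\qquad \mx{\tx(t)}\ge cr
\]
at some time $t\ge cr$.
\end{definition}

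Under exponential peaking, both the overshoot and the settling time are at
least $ce^{\mu k}\mx{\tx(0)}$, so the design is not scalable.

\begin{problem}
Determine which designs are scalable.
\end{problem}

\begin{remark}\label{rem:fixed}
On a fixed network a constant $T$ always exists. With $\xi=Q\tx$,
\[
\tfrac{d}{dt}\tfrac12\|\tx\|_Q^2\le-(\theta-d-\ell\mx{\tx})\|\xi\|_1,
\]
and $\|\xi\|_1\ge\sqrt{\lambda_{\min}(Q)}\,\|\tx\|_Q$. Near the origin this
gives $T=2\sqrt{N\eta\kappa(M)\kappa(G)}/(\theta-d)$. The Cauchy--Schwarz
inequality along a shortest path gives $y_l^2\le k\,y^\top My$, so $M\succ0$
and $\kappa(M)\le2\Delta k\eta$. At bounded degree, the best constant $T$ is
thus at most exponential in $k$.
\end{remark}

\section{Graph-Independent Convergence}\label{sec:upper}

We first restate \eqref{eq:err} as a constraint on speeds.

\begin{lemma}\label{lem:speed}
Let $\nu$ and $\xi$ be measurable signals. There is a measurable $\tu$ with
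$\mx{\tu}\le d$ and $\nu\in-\theta\Sign(\xi)+\tu$ if and only if
\begin{equation}\label{eq:speed}
\begin{gathered}
\mx{\nu}\le\theta+d,\\
\nu_l^a\sign\xi_l^a\le-(\theta-d)\quad\text{whenever }\xi_l^a\ne0.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Necessity is immediate. Conversely, take
$\tu_l^a=\nu_l^a+\theta\sign\xi_l^a$ if $\xi_l^a\neq0$, and
$\tu_l^a=d\nu_l^a/(\theta+d)$ otherwise.
\end{proof}

The next lemma is a form of the scalar estimate of \cite{CRM}.

\begin{lemma}\label{lem:max}
Let $y(t)\in\R^\eta$ be absolutely continuous and let $c>0$. Suppose that
$\dot y_l\sign(My)_l\le-c$ whenever $(My)_l\neq0$. Then $y(t)=0$ for
$t\ge\mx{y(0)}/c$.
\end{lemma}
\begin{proof}
At almost every time, the derivative of $\max_ly_l$ equals $\dot y_l$ for
every maximizer $l$. If the maximum is positive, choose a maximizer closest
to $i$. All terms in \eqref{eq:M} are nonnegative, and the term of a
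neighbor closer to $i$ is positive. Hence the maximum decreases at rate at
least $c$ while it is positive. The same holds for $-y$.
\end{proof}

We apply Lemma~\ref{lem:max} to one component at a time, following Utkin's
hierarchy of controls \cite{Utkin}. For each ordering of the coordinates,
factor $G=U^\top DU$ with $D$ diagonal and $U$ unit upper triangular. Let
$\rho(G)$ be the minimum of $\mx{U-I_N}$ over all orderings.

\begin{theorem}\label{thm:upper}
If $\rho(G)(\theta+d)<\theta-d$, the design is scalable. Specifically,
choose $d'>d$ with $c=\theta-d'-\rho(G)(\theta+d')>0$, and set
$\Gamma=(2\theta/c)^N$. On any network, a solution with
$\ell\Gamma\mx{\tx(0)}<d'-d$ satisfies $\mx{\tx(t)}\le\Gamma\mx{\tx(0)}$ for
all $t$, and vanishes for $t\ge\Gamma\mx{\tx(0)}/\theta$.
\end{theorem}
\begin{proof}
Use an optimal ordering, and write $\rho=\rho(G)$, $y_l=U\tx_l$ and
$r_0=\mx{\tx(0)}$. Let $[0,t^*)$ be the maximal interval on which
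$\ell\mx{\tx}<d'-d$. There $\nu=\dot{\tx}$ and $\xi=Q\tx$ satisfy
\eqref{eq:speed} with $d'$ in place of $d$. Define $t_0,\dots,t_N$ by
\[
r_0+(\theta+d')t_a=(2\theta/c)^ar_0 .
\]

Suppose that $t_{a-1}<t^*$ and that $y^1,\dots,y^{a-1}$ vanish on
$[t_{a-1},t^*)$. Since $U^\top$ is unit lower triangular,
$\xi^a=D_{aa}My^a$ on this interval. Whenever $\xi_l^a\ne0$,
\[
\dot y_l^a\sign\xi_l^a\le-(\theta-d')+\rho(\theta+d')=-c.
\]
The speed bound and the identity $2\theta-c=(1+\rho)(\theta+d')$ give
\[
\mx{y^a(t_{a-1})}\le(1+\rho)(2\theta/c)^{a-1}r_0=c(t_a-t_{a-1}).
\]
By Lemma~\ref{lem:max}, $y^a$ vanishes on $[t_a,t^*)$.

By induction $\tx=0$ on $[t_N,t^*)$. Hence $\mx{\tx}\le\Gamma r_0$ on
$[0,t^*)$, which forces $t^*=\infty$. Finally, $t_N\le\Gamma r_0/\theta$.
\end{proof}

\section{Persistent Errors on Trees}\label{sec:tree}

The lower bounds rest on the following mechanism. Suppose that $q^a\neq0$
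but $(Gq)^a=0$. Two groups of estimates that approach each other with
velocities $\pm q$ both move in the component $a$, although $(G\tx_l)^a$
stays constant. By \eqref{eq:speed}, a disagreement of either sign can be
carried by one of them. Until they meet, they act as a \emph{brake} against
the pull of the rest of the network. We keep replacing spent brakes with
groups that were held elsewhere by earlier brakes. The construction is
analogous to the laminates used to build irregular solutions of elliptic
systems \cite{MS}, although it uses no result of that theory.

\subsection{Patterns}
For a nonempty $\I\subseteq\{1,\dots,N\}$, let
$\mathcal S_\I=\{z\in\R^N:(Gz)^a=0\text{ for all }a\notin\I\}$.

\begin{definition}
A \emph{pattern} for $G$ with speeds in $[\lo,\hi]$, $\lo>0$, consists of a
set $\I$, an integer $L\ge1$, a bounded set $Z\subset\mathcal S_\I$
containing a point $z^*\ne0$, a finite set $W\subset\mathcal S_\I$, and maps
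$q,p_+,p_-:Z\to W$. At every $z\in Z$ and for $\sigma=\pm$, we require:
\begin{itemize}
\item[(P1)] $z_\sigma:=z-2\sigma q-Lp_\sigma$ belongs to $Z$.
\item[(P2)] For $a\in\I$, $p_\sigma^a$ and $(Gp_\sigma)^a$ have the same
sign. Unless $(Gq)^a=0$, this is also the sign of $\sigma q^a$ and of
$\sigma(Gq)^a$.
\item[(P3)] Each $\nu\in W$ has $\mx{\nu}\le\hi$ and $|\nu^a|\ge\lo$ for all
$a\in\I$.
\end{itemize}
The pattern is \emph{symmetric} if $Z=-Z$, the three maps are odd, and
$z_-=-z_+$ for all $z$.
\end{definition}

A group leaving $z_\sigma$ reaches $z$ by moving with velocity $p_\sigma$
for time $L$, and then braking with velocity $\sigma q$ for time $2$. Its
remaining displacement, at time $\tau$ before arrival, is
\[
D^z_\sigma(\tau)=\sigma[\tau]_2\,q+[\tau-2]_L\,p_\sigma .
\]

\subsection{From Patterns to Trees}
Take integers $\Lambda,m\ge1$ and $K_1,\dots,K_{m+1}\ge2$. Let $\mathcal T$
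be the tree with root $o$ and levels $0,\dots,m+1$ in which a vertex of
level $j-1$ has $\Lambda K_j$ children of type $0$, $K_j$ of type $+$, and
$K_j$ of type $-$. Join $o$ to $i$ through one intermediate agent and take
$k\ge m+3$, so that the vertices of $\mathcal T$ are the estimating agents.

Let $\nabla y_v$ be $y_v$ minus the value at the parent of $v$, with
$\nabla y_o=y_o$. If $\mathcal T_v$ is the subtree rooted at $v$, then
\begin{gather}
(Qy)_v=G\Big(\nabla y_v-\sum_{u\text{ child of }v}\nabla y_u\Big),
\label{eq:div}\\
G\nabla y_v=\sum_{u\in\mathcal T_v}(Qy)_u,\qquad
\|y\|_Q^2=\sum_v\|\nabla y_v\|_G^2.\label{eq:sub}
\end{gather}

\begin{lemma}\label{lem:tree}
For each pattern there are a power of two $\Lambda$ and a constant $C$ with
the following property. For all $m$ and $K_j$, there are Lipschitz maps
$X,R:[0,m]\to\R^{N\eta}$, equal on siblings of the same type, such that:
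\begin{itemize}
\item[(a)] $\mx{X}\le C$, $\mx{X'}\le\hi$, $X_o(m)=z^*$ and $R_o=0$.
\item[(b)] With $\xi=Q(X+R)$, we have $(X_v^a)'\sign\xi_v^a\le-\lo$ whenever
$\xi_v^a\ne0$.
\item[(c)] $\mx{\nabla R_v}+\mx{\nabla R_v'}\le C/K_j$ at level $j\ge1$.
\item[(d)] If the pattern is symmetric and all $K_j$ equal $K$, then
$\mx{R}+\mx{R'}\le C/K$.
\end{itemize}
\end{lemma}
\begin{proof}
Constants denoted by $C$ depend only on $G$ and the pattern. Put
$\varepsilon=1/(\Lambda+2)$. Since $W$ is finite, we can choose $\Lambda$ so
that
\begin{equation}\label{eq:eps}
\varepsilon L\mx{G(p_++p_-)}<|(Gp_\sigma)^a|
\end{equation}
for all $z\in Z$, $\sigma=\pm$ and $a\in\I$.

\emph{Step 1: definition of $X$.} Give each vertex $v$ a label $(z_v,t_v)$
and a path $P_v(s)$. The root has label $(z^*,m)$ and $P_o\equiv z^*$. Let
$v$ have label $(z,t)$. A child of type $0$ has label $(z,t-1)$ and path
$P_v$. A child of type $\sigma$ has label $(z_\sigma,t-L-2)$ and path
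$P_v(s)-D_\sigma^z(t-s)$.

By induction, $P_v(s)=z_v$ for $s\le t_v$. Each path is therefore a sequence
of rests in $Z$ and trips between points of $Z$. It is uniformly bounded,
stays in $\mathcal S_\I$, and has $\mx{P_v'}\le\hi$.

Let $X_v$ be the average of the paths of the leaves of $\mathcal T_v$. For
$s\ge t_v$, we have $X_u=P_u=P_v$ for all $u\in\mathcal T_v$. This proves
the claims on $X$ in (a). Each non-leaf value $X_v$ is the average of the
values at its children, so \eqref{eq:div} gives
\[
\zeta_v:=(QX)_v=G\nabla X_v .
\]
We have $\zeta_v^a=0$ for $a\notin\I$. At level $j$ we have $t_v\le m-j$, so
the parents of leaves have $t_v\le0$, and $\zeta$ vanishes at the leaves.

Let $v$ have label $(z,t)$, let $s\in[0,m]$, and put $\tau=t-s$. We claim
that
\begin{equation}\label{eq:mean}
\begin{gathered}
X_v(s)=P_v(s)-\chi(\tau)(p_++p_-),\\
\chi(\tau)=\varepsilon\sum_{n\ge0}(1-2\varepsilon)^n[\tau-n-2]_L,
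\end{gathered}
\end{equation}
if $\tau\le L+2$, and for all $\tau$ if the pattern is symmetric. Descend
from $v$ to a uniformly random leaf. With probability
$\varepsilon(1-2\varepsilon)^n$, the first nonzero type is $\sigma$ and
follows $n$ steps of type $0$. This step subtracts $D_\sigma^z(\tau-n)$ from
the path. Summing over $\sigma$ cancels the terms in $q$ and gives
\eqref{eq:mean}. Values of $n$ too large for the tree satisfy $n>\tau$ and
contribute zero. The steps after the first nonzero type contribute zero if
$\tau\le L+2$. For a symmetric pattern, their contributions for $\sigma=+$
and $\sigma=-$ cancel. This proves the claim.

\emph{Step 2: signs after time $t_v$.} We show that, for non-integer
$s\in[0,m]$ with $s>t_v$,
\begin{equation}\label{eq:late}
\zeta_v^a\neq0\ \Longrightarrow\ (X_v^a)'\sign\zeta_v^a\le-\lo .
\end{equation}
Here $v\ne o$. Let its parent have label $(z,t)$, and put $\tau=t-s$. If $v$
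has type $0$, then $\tau<1$ and \eqref{eq:mean} gives $\nabla X_v=0$. If $v$
has type $\sigma$, then $\tau<L+2$ and
\[
\nabla X_v=-D_\sigma^z(\tau)+\chi(\tau)(p_++p_-).
\]
This vanishes for $\tau<0$. For $0<\tau<2$ we have
$\zeta_v=-\sigma\tau Gq$ and $X_v'=\sigma q$, so (P2) and (P3) give
\eqref{eq:late}. For $2<\tau<L+2$ we have $X_v'=p_\sigma$ and
\[
\zeta_v=-2\sigma Gq-(\tau-2)Gp_\sigma+\chi(\tau)G(p_++p_-).
\]
At most $L$ terms of $\chi$ are nonzero, so
$0\le\chi(\tau)\le\varepsilon L(\tau-2)$. By \eqref{eq:eps} and (P2),
$\zeta_v^a$ has the sign of $-p_\sigma^a$ for $a\in\I$, and \eqref{eq:late}
follows.

\emph{Step 3: moving the disagreement to the brakes.} Before time $t_v$,
$\zeta_v$ may have the wrong sign, so we transfer it to descendants of $v$.
Let $v$ have level $j\le m$ and label $(z,t)$, and put $\tau=t-s$. For
$0\le n\le m-j$, let $B_{v,n,\sigma}$ be the set of vertices reached from
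$v$ by $n$ steps of type $0$ and then one step of type $\sigma$. Let
$\pi_{v,n,\sigma}$ be the uniform probability vector on this set. Its
vertices $u$ satisfy
\begin{equation}\label{eq:brake}
X_u'=\sigma q(z)\quad\text{for }n<\tau<n+2 .
\end{equation}

Set $h_0(\tau)=[2-\tau]_1$, and $h_n(\tau)=\max\{0,1-|\tau-n-1|\}$ for
$n\ge1$. These functions sum to one, and those with $n>m-j$ vanish because
$\tau\le m-j$. For $a\in\I$ define
\[
\phi^a_{v,n,\sigma}=
\begin{cases}
h_n(\tau)\,\zeta_v^a&\text{if }\sigma q^a(z)\,\zeta_v^a<0,\\
0&\text{otherwise.}
\end{cases}
\]
Up to sign, this is $h_n$ times the positive or the negative part of
$\zeta_v^a$, so it is Lipschitz in $s$. Since $q^a\neq0$, we have
$\sum_{n,\sigma}\phi^a_{v,n,\sigma}=\zeta_v^a$.

Let $1_v$ be the indicator vector of $v$. Define $R$ by $(QR)^a=0$ for
$a\notin\I$, and by
\begin{equation}\label{eq:R}
(QR)^a=\sum_{v,n,\sigma}\phi^a_{v,n,\sigma}(\pi_{v,n,\sigma}-1_v),
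\quad a\in\I .
\end{equation}
Then $\xi^a=\sum\phi^a_{v,n,\sigma}\pi_{v,n,\sigma}$ for $a\in\I$, and
$\xi^a=0$ otherwise. The construction is invariant under exchanging the
subtrees of two siblings of the same type.

Let $s$ be non-integer and $\xi_u^a\ne0$. Some $\phi^a_{v,n,\sigma}$ with
$u\in B_{v,n,\sigma}$ has the same sign as $\xi_u^a$. If $n<\tau<n+2$, then
(b) follows from \eqref{eq:brake} and the definition of $\phi$. Otherwise
$n=0$ and $\tau<0$. In that case $X_u'=X_v'$, and (b) follows from
\eqref{eq:late}.

\emph{Step 4: size of $R$.} Put
$\delta_v=\mx{\nabla X_v}+\mx{\nabla X_v'}$. Since $\sum_n|h_n'|\le2$,
\[
\textstyle\sum_{n,\sigma}\big(|\phi^a_{v,n,\sigma}|
+|(\phi^a_{v,n,\sigma})'|\big)\le C\delta_v .
\]
The sum of $\pi_{v,n,\sigma}-1_v$ over $\mathcal T_u$ vanishes unless $v$ is
a strict ancestor of $u$. In particular $R_o=0$, by \eqref{eq:sub} and
\eqref{eq:R}. On passing to level $j$, the mass of $\pi_{v,n,\sigma}$ splits
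equally among at least $K_j\ge2$ children. Hence, for $u$ at level $j$,
\begin{equation}\label{eq:gradR}
\mx{\nabla R_u}+\mx{\nabla R_u'}
\le\frac{C}{K_j}\sum_v2^{-\operatorname{dist}(u,v)}\delta_v,
\end{equation}
where $v$ runs over the strict ancestors of $u$. As $\delta_v\le C$, this
proves (c).

For (d), sum \eqref{eq:gradR} along a path from the root. It suffices to
show that $\sum\delta_v\le C$ along such a path. Symmetry and (P1) give
$L(p_++p_-)=2z$. For $\tau=t_v-s>0$, \eqref{eq:mean} thus becomes
\[
X_v=2\varepsilon z_v\sum_{n\ge0}(1-2\varepsilon)^n
\Big(1-\frac{[\tau-n-2]_L}{L}\Big).
\]
Only indices $n>\tau-L-2$ contribute, so
$\mx{X_v}+\mx{X_v'}\le C(1-2\varepsilon)^\tau$. The integers $t_v$ strictly
decrease along the path. The vertices with $t_v>s$ therefore contribute at
most a convergent geometric series. The first vertex with $t_v<s$
contributes at most $C$, and all later ones have $\delta_v=0$.
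\end{proof}

\subsection{From Trees to Lower Bounds}

\begin{theorem}\label{thm:weak}
If $G$ has a pattern with $\theta-d\le\lo$ and $\hi\le\theta+d$, the design
is not scalable.
\end{theorem}
\begin{proof}
Fix $m$, apply Lemma~\ref{lem:tree}, and put $E=X+R$. Level $j$ has
$n_j=(\Lambda+2)K_jn_{j-1}$ vertices. By (c) and \eqref{eq:sub}, there is a
constant $C'$ such that
\[
\|R'\|_Q^2\le C'\sum_j\frac{n_j}{K_j^2}
=C'(\Lambda+2)\sum_j\frac{n_{j-1}}{K_j}.
\]
Choose $K_1,K_2,\dots$ successively so large that
$\|R'\|_Q\le\|z^*\|_G/(2m)$ and $\sum_j1/K_j\le1$. Then $\mx{E(0)}\le2C$.

By (a), (b) and Lemma~\ref{lem:speed}, there is $w$ with $\mx{w}\le d$ and
\[
E'\in-\theta\Sign(QE)+w+R' .
\]
For $0<\alpha\le1$, let $\tx$ solve \eqref{eq:err} with
$\tx(0)=\alpha E(0)$ and $\tu(t)=w(t/\alpha)$ on $[0,\alpha m]$. The
function $y(s)=\tx(\alpha s)/\alpha$ satisfies
\[
y'\in-\theta\Sign(Qy)+w+F(\alpha s,\alpha y).
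\]
By \eqref{eq:ell} and Gr\"onwall's inequality, $y$ is bounded on $[0,m]$
uniformly in $\alpha$, so the last term is $O(\alpha)$. Since $\Sign$ is
monotone,
\[
\tfrac{d}{ds}\tfrac12\|y-E\|_Q^2\le\|y-E\|_Q\big(\|R'\|_Q+O(\alpha)\big).
\]
Integrating and using \eqref{eq:sub}, we obtain
\[
\|y_o(m)-z^*\|_G\le\|y(m)-E(m)\|_Q\le\tfrac12\|z^*\|_G+O(\alpha).
\]
For all small $\alpha$ we therefore have $\tx(\alpha m)\neq0$, while
$\mx{\tx(0)}\le2C\alpha$. The constant in Definition~\ref{def:scal} would
have to exceed $m/(2C)$ for every $m$.
\end{proof}

With strict inequalities, the input error can absorb $R'$ and also dilate
the whole trajectory.

\begin{theorem}\label{thm:strong}
If $G$ has a symmetric pattern with $\theta-d<\lo$ and $\hi<\theta+d$, the
design has exponential peaking.
\end{theorem}
\begin{proof}
Choose $\gamma>0$ with $\theta-d+3\gamma\le\lo$ and
$\hi+3\gamma\le\theta+d$. Apply Lemma~\ref{lem:tree} with all $K_j$ equal to
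a power of two $K\ge\max\{2,C/\gamma\}$. This choice does not depend on $m$.

We first reduce the degree. Put $J=2\Lambda K$. A non-leaf vertex $v$ has
$n\in\{K,\Lambda K\}$ children of a given type, all with the same values.
Replace their $n$ edges to $v$ by a path of $J/n-1$ edges starting at $v$,
followed by a complete binary tree whose leaves are these children. Replace
the edge above $o$ by a path of $J-1$ edges. Extend $X$ and $R$
harmonically, so that the disagreement vanishes at the new vertices.

With unit resistances on the edges, the resistance from $v$ to the $n$
children changes from $1/n$ to
\[
\frac Jn-1+\Big(\frac12+\frac14+\dots+\frac1n\Big)=\frac{J-1}{n}.
\]
The disagreement at every old vertex is thus divided by $J-1$. The new
values are fixed convex combinations of old values and zero, so (a), (b) and
(d) remain valid. The new tree has degree at most four and lies within
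distance $J(m+2)$ of $i$. Given $k\ge6J$, we take
$m=\lfloor k/J\rfloor-2\ge k/(2J)$.

Let $E=X+R$, $B=C+\gamma$ and $\beta=\gamma/B$, so that $\mx{E}\le B$. Given
$r>0$ with $\ell r\le\gamma$, define for $s\in[0,m]$
\[
\tx(t)=\frac rBe^{\beta(s-m)}E(s),\quad
t=\frac r\gamma\big(e^{\beta(s-m)}-e^{-\beta m}\big).
\]
Then $\mx{\tx}\le r$, the vector $Q\tx$ is a positive multiple of $QE$, and
\[
\dot{\tx}-F=X'+(R'+\beta E-F).
\]
Each term in the parentheses has maximum norm at most $\gamma$. By (a), (b)
and Lemma~\ref{lem:speed}, $\tx$ is a solution, which we continue with
$\tu=0$.

Its initial norm is at most $re^{-\beta m}\le re^{-\beta k/(2J)}$. At $s=m$
we have $t\ge r(1-e^{-\beta})/\gamma$ and $\mx{\tx}\ge r\mx{z^*}/B$. This
is Definition~\ref{def:peak} with $\mu=\beta/(2J)$.
\end{proof}

\begin{remark}\label{rem:scope}
The size of the errors involved depends on $\omega$. If $\omega$ is the same
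for all networks, $r$ can be fixed. Initial errors tending to zero then grow
to a fixed size, which is a form of string instability \cite{SH}. If $A$,
$f$ and $\omega$ vanish, the choice $r=e^{\mu k}$ gives initial errors of
size at most one that last exponentially long. Under the tuning
$\omega\ge1/\lambda_{\min}(M)$ of \cite{ZLD}, the admissible $r$ shrinks as
the tree grows, and the theorem concerns correspondingly small errors.
\end{remark}

\begin{remark}
For $d>0$, the input errors in Theorems~\ref{thm:weak} and \ref{thm:strong}
vary with time and from agent to agent. We do not claim that the particular
input observer of \cite{ZLD} generates them. Theorem~\ref{thm:six} below
needs no input error at all.
\end{remark}

\section{The Gain Threshold}\label{sec:thr}

A symmetric pattern can be built on the vertices of a parallelogram.

\begin{lemma}\label{lem:four}
Let $\I$ be the disjoint union of nonempty sets $\I_1$ and $\I_2$. Suppose
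that $b_+,b_-,q_1,q_2\in\mathcal S_\I$ satisfy the bounds in (P3), strictly
for $b_\pm$, and that:
\begin{itemize}
\item[(i)] $b_\sigma$ and $Gb_\sigma$ are positive on $\I_1$ and have sign
$\sigma$ on $\I_2$;
\item[(ii)] $Gq_j$ vanishes on $\I_j$, while $q_j$ and $Gq_j$ are positive
on $\I\setminus\I_j$.
\end{itemize}
Then $G$ has a symmetric pattern with speeds in $[\lo,\hi]$.
\end{lemma}
\begin{proof}
Let $Z=\{\pm z_1,\pm z_2\}$, where $z_1=L(b_++b_-)/2$ and
$z_2=L(b_+-b_-)/2$. These four points are distinct by (i). Set $q(z_j)=q_j$
and
\[
p_\sigma(z_1)=b_\sigma-\frac{2\sigma}Lq_1,\qquad
p_\sigma(z_2)=\sigma b_\sigma-\frac{2\sigma}Lq_2,
\]
and extend these maps oddly. Then $(z_1)_\sigma=-\sigma z_2$ and
$(z_2)_\sigma=-\sigma z_1$, which gives (P1) and symmetry. For large $L$,
the strict inequalities assumed for $b_\pm$ give (P2) and (P3).
\end{proof}

\begin{theorem}\label{thm:plane}
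Let $N=2$ and $\theta>d\ge0$, and define $\kappa^*(G)$ by \eqref{eq:kstar}.
The design is scalable if and only if $\theta>\kappa^*(G)d$. If
$\theta<\kappa^*(G)d$, it has exponential peaking. Moreover
$\kappa^*(G)\le\kappa(G)$, with equality if $G_{11}=G_{22}$.
\end{theorem}
\begin{proof}
Here $\rho=\rho(G)=|G_{12}|/g<1$. The inequality $\theta>\kappa^*(G)d$ is
equivalent to $\rho(\theta+d)<\theta-d$, so it is sufficient by
Theorem~\ref{thm:upper}.

If it fails, then $G_{12}\ne0$. After changing the sign of a coordinate,
assume $G_{12}>0$. Take $\I_j=\{j\}$ and
\begin{equation}\label{eq:vectors}
\begin{aligned}
b_+&=(1,1),& b_-&=(\sqrt{G_{22}},-\sqrt{G_{11}}),\\
q_1&=(-G_{12},G_{11}),& q_2&=(G_{22},-G_{12}).
\end{aligned}
\end{equation}
Then $Gb_+$ is positive, $Gq_1=(0,\det G)$, $Gq_2=(\det G,0)$, and
\[
Gb_-=(\sqrt{G_{11}G_{22}}-G_{12})(\sqrt{G_{11}},-\sqrt{G_{22}}).
\]
Conditions (i) and (ii) of Lemma~\ref{lem:four} follow. Since
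$G_{12}^2<G_{11}G_{22}$, the ratio of the smaller to the larger absolute
entry is at least $\rho$ for $q_1$ and $q_2$, and exceeds $\rho$ for
$b_\pm$.

Given $\hi>0$, scale $q_1$ and $q_2$ to maximum norm $\hi$, and scale
$b_\pm$ to a slightly smaller norm. Lemma~\ref{lem:four} gives a symmetric
pattern with speeds in $[\rho\hi,\hi]$. If $\theta\le\kappa^*(G)d$, apply
Theorem~\ref{thm:weak} with $\hi=\theta+d$. If the inequality is strict,
apply Theorem~\ref{thm:strong} with a slightly smaller $\hi$.

The last assertion follows from $\kappa^*(G)=(1+\rho)/(1-\rho)$ and
\[
\frac{\kappa(G)-1}{\kappa(G)+1}
=\frac{\sqrt{(G_{11}-G_{22})^2+4G_{12}^2}}{G_{11}+G_{22}}\ge\rho,
\]
where equality holds if $G_{11}=G_{22}$.
\end{proof}

For scalability in the plane, the factor $\kappa(M)$ in \eqref{eq:source}
can thus be dropped. The factor $\kappa(G)$ cannot be replaced by any
smaller function of the eigenvalues of $G$, because every pair of positive
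eigenvalues occurs with $G_{11}=G_{22}$. A gap between convergence and
scalability also appears for every non-diagonal $G$ in higher dimension.

\begin{corollary}\label{cor:diag}
Let $N$ be arbitrary and $d>0$. If $G$ is diagonal, the design is scalable
for every $\theta>d$. Otherwise it has exponential peaking for all
$\theta>d$ sufficiently close to $d$.
\end{corollary}
\begin{proof}
For diagonal $G$, apply Theorem~\ref{thm:upper} with $\rho(G)=0$. Otherwise
$G^{-1}$ has a non-diagonal $2\times2$ principal submatrix $H$, with index
set $\I$. Restriction to $\I$ maps $\mathcal S_\I$ bijectively onto $\R^2$,
and $(Gz)^\I=H^{-1}z^\I$ on $\mathcal S_\I$.

After a sign change if needed, form the vectors \eqref{eq:vectors} for
$H^{-1}$, lift them to $\mathcal S_\I$, and scale them to maximum norm below
$\hi=d$. Their entries in $\I$ are nonzero, so Lemma~\ref{lem:four} applies
with some $\lo>0$. Theorem~\ref{thm:strong} then covers $d<\theta<d+\lo$.
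\end{proof}

\section{Examples Without a Scalable Gain}\label{sec:ex}

If $\rho(G)<1$, Theorem~\ref{thm:upper} shows that a large gain is scalable.
Our first example shows that this cannot be extended to $\rho(G)=1$.

\begin{theorem}\label{thm:fourdim}
For $N=4$ and
\[
G=\begin{bmatrix}3&1&-2&0\\1&3&0&2\\-2&0&3&1\\0&2&1&3\end{bmatrix},
\]
we have $\rho(G)=1$, and the design has exponential peaking for all
$\theta>d>0$.
\end{theorem}
\begin{proof}
Since $(G-3I_4)^2=5I_4$, $G$ is positive definite. In every ordering, the
first row of $U-I_4$ has absolute sum $1$. In the given ordering the row
sums are $1,1,1/3,0$, so $\rho(G)=1$.

Take $\I_1=\{1,2\}$, $\I_2=\{3,4\}$ and
\begin{align*}
b_+&=(1,1,1,1),& Gb_+&=(2,6,2,6),\\
b_-&=(1,1,-1,-1),& Gb_-&=(6,2,-6,-2),\\
q_1&=(1,-1,1,1),& Gq_1&=(0,0,2,2),\\
q_2&=(1,1,1,-1),& Gq_2&=(2,2,0,0).
\end{align*}
Multiplied by $\theta$, these vectors satisfy Lemma~\ref{lem:four} with
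$\lo=\theta-d/2$ and $\hi=\theta+d/2$. Apply Theorem~\ref{thm:strong}.
\end{proof}

The second example has $\tu\equiv0$, as happens in \cite{ZLD} once the input
observer has converged. Every $\theta>0$ then satisfies \eqref{eq:source}.
The trees used here have unbounded degree, and we claim no growth rate.

\begin{theorem}\label{thm:six}
There is a positive definite $G\in\R^{6\times6}$ such that $(G,\theta,0)$ is
not scalable for any $\theta>0$.
\end{theorem}
\begin{proof}
For $\alpha,\beta\in\R^3$, let $\langle\alpha,\beta\rangle\in\R^6$ be the
vector whose $j$-th pair of entries is
$(\alpha_j+\beta_j,\alpha_j-\beta_j)$. Let $e_j$ be the unit vectors of
$\R^3$, let $1_3=e_1+e_2+e_3$, and put $\bar e_j=1_3-e_j$ and
$S=\frac121_31_3^\top-I_3$. Then $S\bar e_j=e_j$, so $S$ is invertible.
Define
\[
G\langle\alpha,\beta\rangle
=\langle2\alpha-S\beta,\ S^2\beta-S\alpha\rangle .
\]
This matrix is symmetric, and its quadratic form
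$2\|\alpha\|^2+2\|\alpha-S\beta\|^2$ is positive definite.

Let $q_j=\langle e_j,\bar e_j\rangle$. Let $W_j$ consist of
$\langle e_j,-\bar e_j\rangle$ and the four vectors $\langle v,0\rangle$
with $v\in\{\pm1\}^3$ and $v_j=1$. All these vectors have entries $\pm1$,
and their $j$-th pair is $(1,1)$. Moreover,
\begin{gather*}
Gq_j=\langle e_j,0\rangle,\qquad
G\langle v,0\rangle=\langle2v,-Sv\rangle,\\
G\langle e_j,-\bar e_j\rangle=\langle3e_j,e_j-\bar e_j\rangle .
\end{gather*}
As $\mx{Sv}\le3/2$, each $p\in W_j$ has the same signs as $Gp$. With
$\I=\{1,\dots,6\}$, any choice $q=q_j$, $p_+=p$, $p_-=-p'$ with
$p,p'\in W_j$ therefore satisfies (P2), and (P3) with $\lo=\hi=1$.

Take $L=8$. We claim that for each $z=\langle\alpha,\beta\rangle\ne0$ there
is a $j$ such that $z^\top(2q_j+8p)$ takes both signs as $p$ ranges over
$W_j$. With $\{j,l,l'\}=\{1,2,3\}$, the vectors $2q_j+8p$ are
\[
\langle10e_j\pm8e_l\pm8e_{l'},\,2\bar e_j\rangle
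\quad\text{and}\quad\langle10e_j,\,-6\bar e_j\rangle .
\]
Combining them with weights $3/4$ and $1/4$ gives
$\langle10e_j\pm6e_l\pm6e_{l'},0\rangle$. If $\alpha\ne0$, choose $j$
minimizing $|\alpha_j|$. Then $6|\alpha_l|+6|\alpha_{l'}|>10|\alpha_j|$, and
both signs occur. If $\alpha=0$, choose $j$ with $\beta^\top\bar e_j\ne0$.
The coefficients $2$ and $-6$ then give both signs. This proves the claim.

We can thus choose $j,p,p'$ so that $z^\top(z-z_\sigma)>0$ for both
$\sigma$. By compactness of the unit sphere, we can achieve
$z^\top(z-z_\sigma)\ge c\|z\|$ for all $z$, with a fixed $c>0$. Since
$\|z-z_\sigma\|\le b:=10\sqrt6$,
\[
\|z_\sigma\|^2\le\|z\|^2-2c\|z\|+b^2 .
\]
Hence $\|z_\sigma\|\le\|z\|$ whenever $\|z\|\ge b^2/(2c)$, and the closed
ball $Z$ of radius $b+b^2/(2c)$ satisfies (P1). Multiplying this pattern by
$\theta$ gives $\lo=\hi=\theta$, and Theorem~\ref{thm:weak} applies with
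$d=0$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

We examined how far the convergence theorem for the $k$-hop state observer
of \cite{ZLD} can be freed from the graph, for small initial errors in the
maximum norm and arbitrary entrywise bounded input errors. In the plane this
is possible exactly when $\theta>\kappa^*(G)d$. In dimension four with
$d>0$, and in dimension six even with $d=0$, it can be impossible for every
gain. A diagonal $G$ avoids these obstructions, and the design inequality of
\cite{ZLD} always admits one.

We have not determined the threshold for general $G$ with $N\ge3$, nor the
best exponent $\mu$. It also remains open whether exponential peaking can
occur with exact inputs.

\begin{thebibliography}{99}
\bibitem{GM} A. Gasparri and A. Marino, ``A distributed framework for
$k$-hop control strategies in large-scale networks based on local
interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
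\bibitem{ZLD} T. Zaccherini, S. Liu, and D. V. Dimarogonas,
``Communication-aware multi-agent systems control based on $k$-hop
distributed observers,'' arXiv:2503.07246, 2025.
\bibitem{Utkin} V. I. Utkin, \emph{Sliding Modes in Control and
Optimization}. Springer, 1992.
\bibitem{LLRX} Z. Li, X. Liu, W. Ren, and L. Xie, ``Distributed tracking
control for linear multiagent systems with a leader of bounded unknown
input,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{CRM} Y. Cao, W. Ren, and Z. Meng, ``Decentralized finite-time
sliding mode estimators and their applications in decentralized finite-time
formation tracking,'' \emph{Syst. Control Lett.}, vol.~59, pp.~522--529,
2010.
\bibitem{Wei} J. Wei, B. Besselink, J. Wu, H. Sandberg, and K. H. Johansson,
``Finite-time consensus protocols for multi-dimensional multi-agent
systems,'' arXiv:1705.02189, 2017.
\bibitem{Aldana} R. Aldana-L\'opez, ``Abstract homogeneous chains: a
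Lyapunov framework for high-order sliding modes in multi-agent systems,''
arXiv:2609.12250, 2026.
\bibitem{ZLD2} T. Zaccherini, S. Liu, and D. V. Dimarogonas,
``Observer-based control for multi-agent systems under communication-task
graph mismatch and directed switching topologies,'' arXiv:2610.28094, 2026.
\bibitem{SH} D. Swaroop and J. K. Hedrick, ``String stability of
interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{TBS} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in
localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with
Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{MS} S. M\"uller and V. \v{S}ver\'ak, ``Convex integration for
Lipschitz mappings and counterexamples to regularity,'' \emph{Ann. of
Math.}, vol.~157, 2003.
\end{thebibliography}
\end{document}
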